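\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Xs}{\mathrm{X}_{\mathrm{safe}}}
\newcommand{\Xg}{\mathrm{X}_{\mathrm{goal}}}
\newcommand{\Xin}{\mathrm{X}_{\mathrm{init}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Two Modes Suffice in Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Obstacles can make every continuous policy unsafe. Zou et al.\ proposed a remedy in which a gate selects one of several continuous experts, and left open how expressive such policies are. We prove that two experts always suffice, provided that the policy can read the clock. For every finite-horizon problem with Lipschitz dynamics and a compact convex action set, a memoryless two-expert policy is safe from every point of a given compact set of strictly feasible states, and its expected return is arbitrarily close to the best achievable by strictly feasible controls. The dimension and the obstacles are arbitrary, and neither controllability nor an affine input structure is assumed. The Lipschitz constants of the experts and the gate are polynomial in the dimension and in the inverse of the safety and reward margins. The guarantee survives sampling and polynomially small errors. In a variant of the construction, one expert ignores the state and plays a periodic signal that depends on the task only through the action set and one numerical bound. We also show that $n+1$ experts can be necessary in dimension $n$ without a clock, and that no fixed number of experts with a fixed Lipschitz constant is universal.
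\end{abstract}

Safe reinforcement learning (RL) searches a class of policies for one that solves a constrained optimal control problem (OCP). The search can succeed only if the class contains a solution. Zou et al.\ \cite{zou} showed that the usual class may not. If some loop of initial states cannot be contracted in the obstacle-free set, while all loops in the goal can, then each Lipschitz policy fails from some initial state. Their algorithm, multimodal policy optimization (MUPO), therefore trains a Gaussian mixture and executes the mean of the component with the largest weight.

This leaves open whether the new class is large enough. The experiments in \cite{zou} use two components on tasks with two evident options, such as passing on the left or on the right. The authors name the limited expressiveness of mixtures as a possible source of lost performance, and mention diffusion models as a richer but costlier alternative. There is good reason to expect that harder tasks need more components. For $N$ point robots in the plane, a planner that commits to a continuous rule at the start needs $2N-2$ rules, even if cost is ignored \cite{farber}.

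The general constructions of control theory do not give a small number either. Discontinuous feedbacks derived from regularized Lyapunov or value functions are stabilizing \cite{clss} or nearly optimal under state constraints \cite{ishii,crs}, with no bound on the number of continuous branches. The nearly optimal patchy feedbacks of Ancona and Bressan \cite{ancona} and Bressan and Priuli \cite{bressan} use one constant action for each member of a fine cover of the state space. Kunisch and V\'asquez-Varas \cite{kunisch} obtain a single smooth feedback, but for general semiconcave value functions it is nearly optimal only in an $L^p$ sense. Time-varying continuous feedback removes local obstructions \cite{coron}, but not the obstruction of \cite{zou}.

The closest precedents pair a main controller with controllers that move the state off a bad set. Prieur and Tr\'elat \cite{prieur} do this for the minimum time problem of analytic driftless systems without singular minimizers, using hysteresis among countably many components. Montgomery and Sanfelice \cite{montgomery} stabilize a point of a compact manifold with two vector fields and one bit of memory; there the velocity can be chosen freely and no cost is optimized. Perturbed gradient descent \cite{jin} uses a similar idea to leave saddle points.

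We show that, with a clock, a single auxiliary controller is enough for safe and nearly optimal control of every Lipschitz system. To our knowledge, this is the first such result in which the number of continuous branches is an absolute constant. Two is the least possible number. The proof rests on two properties of the Bellman residual of a smoothed value function: it can deteriorate only slowly under greedy control, and a very short sweep through the actions restores it from every state.

\subsection*{Problem setting}

The state is $x\in\R^n$, and actions lie in a nonempty compact convex set $\U\subset\R^m$. We use the augmented state $z=(t,x)\in\R^d$, where $d=n+1$. A path starting at $z_0=(t_0,x_0)$, with $t_0\in[0,T]$, has dynamics and return
\[
\dot x=f(z,u),\qquad J=\int_{t_0}^T r(z,u)\,dt+\psi(x(T)).
\]
The functions $f,r,\psi$ are globally defined, bounded and Lipschitz. A discount factor can be absorbed into $r$. Locally Lipschitz data are covered by truncation when the reachable states form a bounded set.

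Let $\Xs\subset\R^d$ and $\Xg\subset\R^n$ be open sets. A path is \emph{feasible} if $z(t)\in\Xs$ for all $t\in[t_0,T]$ and $x(T)\in\Xg$. Constraints are thus strict, as in $\Xs=\{h<0\}$, and obstacles may move. Let $V^*(z_0)$ be the supremum of $J$ over measurable open-loop controls with feasible paths, with $V^*(z_0)=-\infty$ if there are none. No policy with feasible paths can exceed $V^*$, even with memory or randomization.

\begin{definition}[$k$-mode policy]
A $k$-mode policy consists of Lipschitz \emph{experts} $\mu_1,\dots,\mu_k:\R^d\to\U$ and a Lipschitz score for each expert. It applies an expert of highest score. For $k=2$, the first score minus the second is the \emph{gate} $g$.
\end{definition}

This is the deterministic policy of MUPO, with time included in the input. Since the policy is discontinuous, we must specify how it is executed.

\begin{definition}[Execution]\label{def:exec}
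An \emph{$\eta$-execution} of a two-mode policy consists of an absolutely continuous path $z(t)=(t,x(t))$ on $[t_0,T]$, a measurable action $u(t)\in\U$ and a measurable mode $i(t)\in\{1,2\}$. Almost everywhere they satisfy
\[
|\dot x-f(z,u)|\le\eta,\qquad |u-\mu_i(z)|\le\eta,
\]
and the mode obeys one of the following rules.
\begin{enumerate}
\item \textbf{Continuous gating}: almost everywhere, $i=1$ if $g(z)>0$ and $i=2$ if $g(z)<0$.
\item \textbf{Sampled gating}: there are $\zeta>0$ and times $t_0=s_0<s_1<\cdots$ with $3\zeta\le s_{j+1}-s_j\le\eta$. The mode is constant on $[s_j,s_{j+1})$. It is $1$ if $g(z(s_j))>\zeta$ and $2$ if $g(z(s_j))<-\zeta$.
\end{enumerate}
In the remaining cases either mode may be chosen. An execution with $\eta=0$ and continuous gating is \emph{exact}.
\end{definition}

The definition includes Carath\'eodory solutions with arbitrary tie-breaking, and sample-and-hold implementations with small errors. As in \cite{sontag}, the error in reading the gate must be small compared with the sampling period. Averaging the two velocities on $\{g=0\}$, as Filippov solutions do, is not allowed, since this is the interpolation that a gate is meant to prevent.

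\section*{Results}

\subsection*{Feasibility and near-optimality of two-mode policies}

\textbf{Universality of two modes:} let $\mathcal K\subset[0,T]\times\R^n$ be compact, and let $\underline V$ be a continuous function with $\underline V<V^*$ on $\mathcal K$. There are a two-mode policy and $\eta>0$ such that every $\eta$-execution from every $z_0\in\mathcal K$ is feasible and has return at least $\underline V(z_0)$ (Theorem~\ref{thm:main}). If $V^*$ is finite and continuous on $\mathcal K$, one can take $\underline V=V^*-\varepsilon$. Even if it is discontinuous, the expected return can be brought within $\varepsilon$ of the optimum with no violation from any initial state, and the policy can be realized by neural networks (Corollary~\ref{cor:net}).

\textbf{Polynomial regularity:} the Lipschitz constants of the policy, and $1/\eta$, are polynomial in $n$, the inverse safety and reward margins, the bounds on the data, $T$ and $e^{L_fT}$. Here $L_f$ is the Lipschitz constant of $f$. The number and shape of the obstacles do not enter. The bound on the number of mode switches does not involve $n$.

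\textbf{One expert can ignore the state:} $\mu_2$ can be an explicit periodic function of time, determined by $\U$ and one numerical bound on the problem. This version does not retain the polynomial regularity in general. If $f$ is affine in $u$, a periodic signal with randomly drawn durations gives both properties, with bounds that are also polynomial in $m$ (Theorem~\ref{thm:cert}).

\subsection*{Mechanism of the gate}

Consider a vehicle approaching an obstacle on the center line, as in \cite{zou}. The value function has a crease along that line. After smoothing, its lateral derivative vanishes there, and greedy control drives straight ahead. The failure can be detected locally, because no action delivers what the smoothed critic $W$ promises. In other words, the Bellman residual
\[
A_0=\max_{u\in\U}\{\partial_tW+\nabla_xW\cdot f+r\}
\]
is markedly negative.

Our policy acts greedily while the residual is above a threshold, and otherwise plays a sweep of actions. The threshold falls steadily and is reset periodically. It falls faster than the residual can fall under greedy control, so the greedy mode stays selected until the next reset, without any memory. The experts therefore do not stand for ``left'' and ``right''. The choice among all possible maneuvers is made by \emph{the instant at which the sweep stops}.

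\subsection*{Necessity of the clock, repeated gating and steep experts}

Theorem~\ref{thm:lower} shows that three features of the construction cannot be removed.

\textbf{The clock:} with time-independent experts, $n+1$ modes can be necessary, even for a scalar action.

\textbf{Repeated gating:} if the gate is read at only $q$ fixed times, then $k^q\ge n+1$ can be necessary. In particular, one mode does not suffice even with a clock.

\textbf{Steep experts:} on a fixed planar problem, any $k$ experts that are $L$-Lipschitz in the state, with $L\ge1$, lose at least $2^{-14}k^{-4}L^{-1}$ from some initial state.

\section*{Discussion}

For deterministic finite-horizon problems with strict constraints, the results answer the question of expressiveness raised in \cite{zou}. Given a clock and sufficiently frequent decisions, a two-component mixture has the same supremum of safe performance as any richer class, including diffusion policies. This is consistent with the lower bounds of motion planning, which concern a single initial choice. On the other hand, a spectral normalization bound fixed in advance, as in MUPO, prevents universality for every fixed number of components.

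The clock is a natural input for a finite-horizon task, and sometimes the state already provides it. Suppose that an autonomous, undiscounted task has a coordinate, such as distance along a road, whose rate is bounded below by a positive constant under all actions, and that the task ends when this coordinate reaches a given value. Dividing $f$ and $r$ by that rate makes the coordinate the time variable. The resulting two-mode policy depends on the state alone.

Our results concern representation. They do not show that a training algorithm finds the policy, and they bound Lipschitz constants rather than network sizes. The exponents in the proof are large and the experts oscillate rapidly, so additional components may still help in practice. We leave open whether two modes suffice against adversarial disturbances of fixed size.

\section*{Methods}

\subsection*{Value certificates and choice of scales}

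Write $F=(1,f)\in\R^d$ and $\Phi=(F,r)\in\R^{d+1}$, so that $\dot z=F(z,u)$. Norms are Euclidean unless indicated otherwise, and $C$ denotes an absolute constant. We first treat problems without constraints.

\begin{definition}[Certificate]
A Lipschitz function $V$ on $[0,T]\times\R^n$ is a \emph{certificate} if, for every $z=(t,x)$ and $0<s\le T-t$, the trajectories starting at $z$ satisfy
\begin{equation}\label{eq:cert}
\sup_{u(\cdot)}\Big\{V(z(t+s))+\int_t^{t+s}r\Big\}\ge V(z).
\end{equation}
\end{definition}

The value function of an unconstrained problem is a certificate, by Gr\"onwall's inequality and the dynamic programming principle \cite{bardi}.

Fix a certificate $V$, an accuracy $\varepsilon>0$ and a radius $R>0$. Let $M\ge2$ be an upper bound for $T$, $1/\varepsilon$, $\sup|\Phi|$ and the Lipschitz constants of $\Phi$ and $V$. Let $D\ge\max\{M,d,R,\diam\U\}$.

Extend $V$ to $\R^d$ by $V(t,x)=V(\bar t,x)+(M^2+M)(t-\bar t)$, where $\bar t$ is the point of $[0,T]$ nearest to $t$. Outside $[0,T]$, the quantity $V+\int r$ is nondecreasing along every trajectory. Hence \eqref{eq:cert} holds for all $z\in\R^d$ and $s>0$. Now replace $M,D$ by $\lfloor M^{10}\rfloor,\lfloor D^{10}\rfloor$, which affects only the constant $C$ in our conclusions. Then $1000\le M\le D$ are integers, and the extended $V$ is $M$-Lipschitz. Set
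\[
a=M^{-3},\quad \alpha=M^{-5},\quad \beta=M^{-7},\quad \kappa=M^{10},\quad \Delta=M^{-13},\quad \delta=M^{-19}.
\]
Here $a$ is the tolerated rate of loss, $\Delta$ is the length of a cycle, and $\delta$ is the time allowed for a sweep. One further scale $\sigma\in(0,\beta^2]$ will be chosen together with the second expert. Put
\[
K=D^9/\sigma,\qquad \Omega=[-3D^2,3D^2]^d.
\]
For $\eta\le1$, every $\eta$-execution has $|\dot z|\le2M$. If $|x_0|\le R$, it stays in $\Omega$.

\subsection*{The smoothed critic and its Bellman residual}

We regularize $V$ by sup-convolution followed by mollification, a standard device \cite{clss,kunisch}. The lower bound on the Hessian that this gives does not depend on $\sigma$.

\begin{lemma}[Smoothed critic]\label{lem:critic}
There is a smooth $M$-Lipschitz function $W$ on $\R^d$ with
\[
|W-V|\le a,\qquad \nabla^2W\succeq-\beta^{-1}I,\qquad \|\nabla^2W\|\le D^7/\sigma,
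\]
such that for every $z$ some $u\in\U$ satisfies
\begin{equation}\label{eq:step}
W(z+\sigma F(z,u))-W(z)+\sigma r(z,u)\ge-2a\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Let $V^\beta(z)=\max_y\{V(y)-|z-y|^2/(2\beta)\}$. This function is $M$-Lipschitz and lies between $V$ and $V+M^2\beta/2$, and $V^\beta+|\cdot|^2/(2\beta)$ is convex.

Fix $z$ and a maximizer $y$, so that $|y-z|\le2M\beta$. By \eqref{eq:cert}, some control $u(s)$, $0\le s\le\sigma$, has a trajectory $y(s)$ from $y$ with $V(y(\sigma))+\int r\ge V(y)-\beta\sigma$. Put $(v,\ell)=\sigma^{-1}\int_0^\sigma\Phi(z,u(s))\,ds$. Since $|y(s)-z|\le3M\beta$, we have $|\Phi(y(s),u(s))-\Phi(z,u(s))|\le3M^2\beta$. Using $y+\sigma v$ as a competitor in $V^\beta(z+\sigma v)$ gives
\[
V^\beta(z+\sigma v)-V^\beta(z)+\sigma\ell\ \ge\ V(y+\sigma v)-V(y)+\sigma\ell\ \ge\ -\big(1+3M^2(M+1)\big)\beta\sigma .
\]
By Jensen's inequality, $V^\beta(z+\sigma v)$ is at most the average of $V^\beta(z+\sigma F(z,u(s)))$ plus $\sigma^2M^2/(2\beta)$. Since $\sigma\le\beta^2$, some $u=u(s)$ therefore satisfies
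\[
V^\beta(z+\sigma F(z,u))-V^\beta(z)+\sigma r(z,u)\ge-7M^3\beta\sigma\ge-a\sigma .
\]

Let $W$ be the convolution of $V^\beta$ with the centered Gaussian of covariance $\sigma_0^2I$, where $\sigma_0=a\sigma/(2D^2)$. Convolution preserves the Lipschitz and semiconvexity constants. Moreover, $|W-V^\beta|\le M\sigma_0\sqrt d\le a\sigma/2$ and $\|\nabla^2W\|\le M/\sigma_0\le D^7/\sigma$. All the claims follow.
\end{proof}

Let $p(z)=(\nabla W(z),1)$, so that $|p|\le2M$. Define the residual and its regularization by
\[
A_0(z)=\max_{u\in\U}p(z)\cdot\Phi(z,u),\qquad
A(z)=\max_{w\in\operatorname{conv}\Phi(z,\U)}\Big\{p(z)\cdot w-\frac\alpha2|w|^2\Big\}.
\]
Then $A_0-a\le A\le A_0$. Denote the unique maximizer for $A$ by $w(z)=(v(z),\ell(z))\in\R^d\times\R$. We call $v(z)$ the \emph{greedy velocity}.

For a probability measure $\nu$ on $\U$, write
\[
\Phi(z,\nu)=\int\Phi(z,u)\,d\nu(u),\qquad Q(z,\nu)=p(z)\cdot\Phi(z,\nu)-\frac\alpha2|\Phi(z,\nu)|^2 .
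\]
Thus $A=\max_\nu Q(\cdot,\nu)$. The functions $Q(\cdot,\nu)$, $A$ and $A_0$ are Lipschitz with constant $MD^7/\sigma+3M^2\le K$. Strong concavity gives
\begin{equation}\label{eq:strong}
\frac\alpha2|\Phi(z,\nu)-w(z)|^2\le A(z)-Q(z,\nu).
\end{equation}

Although $A$ may be very steep, it cannot fall quickly in the greedy direction.

\begin{lemma}[Slow deterioration]\label{lem:slow}
For all $z$ and $s>0$, we have $A(z+sv(z))\ge A(z)-2M^9s$.
\end{lemma}

\begin{proof}
Choose $\nu$ with $\Phi(z,\nu)=w(z)$, and put $z'=z+sv(z)$. Then $|\Phi(z',\nu)-\Phi(z,\nu)|\le M^2s$, and so
\[
A(z')-A(z)\ge Q(z',\nu)-Q(z,\nu)\ge\big(\nabla W(z')-\nabla W(z)\big)\cdot v(z)-3M^3s .
\]
By the lower Hessian bound, the inner product is at least $-s|v(z)|^2/\beta\ge-M^9s$.
\end{proof}

\subsection*{Construction of the greedy expert}

The greedy velocity is a mixture of available velocities, and the actions in the mixture need not depend continuously on $z$. We realize it with one Lipschitz expert by combining two classical tools, shifted grids and averaging.

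For $\lambda>0$ and an integer $N\ge1$, let grid $j\in\{0,\dots,N-1\}$ consist of the closed cubes of side $\lambda$ of the lattice $\lambda\Z^d+(j\lambda/N)(1,\dots,1)$. A point is \emph{deep} in a grid if its distance from all cube boundaries of that grid is at least $\lambda/(2N)$.

\begin{lemma}[Shifted grids]\label{lem:grid}
Every point is deep in all but at most $d$ grids. If an action is assigned to each cube of one grid, then some $(4ND/\lambda)$-Lipschitz map $\R^d\to\U$ takes the assigned value at all points of each cube whose distance from its boundary is at least $\lambda/(4N)$.
\end{lemma}

\begin{proof}
A coordinate is at distance less than $\lambda/(2N)$ from at most one point of $(\lambda/N)\Z$, so it excludes at most one grid. For the second claim, fix $u_0\in\U$. On a cube $S$ with assigned action $u_S$, use
\[
u_0+\min\{1,\,4N\dist(z,\partial S)/\lambda\}\,(u_S-u_0).
\]
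These maps have the stated Lipschitz constant and agree on the boundaries.
\end{proof}

\begin{lemma}[Greedy expert]\label{lem:greedy}
There are $K^C$-Lipschitz maps $\mu_1:\R^d\to\U$ and $\Gamma=(\Gamma_z,\Gamma_r):\R^d\to\R^d\times\R$, with $|\Gamma|\le a/K$, that have the following property. For any $\eta$-execution of a policy with first expert $\mu_1$, where $\eta\le a/(6MK)$, define
\begin{equation}\label{eq:corrected}
y(t)=z(t)-\Gamma_z(z(t)),\qquad y_r(t)=\int_{t_0}^t r-\Gamma_r(z(t)).
\end{equation}
Then $|(\dot y,\dot y_r)-w(y)|\le a/K$ at almost every time spent in mode $1$.
\end{lemma}

\begin{proof}
Put $e=a/(3K)$, and use the grids with $N=\lceil10D^2/e\rceil$ and $\lambda=\alpha e^2/(32KD)$. For a cube with center $c$, Carath\'eodory's theorem gives a measure $\nu_c$ with at most $d+2$ atoms and $\Phi(c,\nu_c)=w(c)$. For $z$ in this cube,
\[
A(z)-Q(z,\nu_c)\le2K|z-c|\le KD\lambda .
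\]
By \eqref{eq:strong}, $|\Phi(z,\nu_c)-w(z)|\le e/4$. Round the weights of $\nu_c$ up or down to multiples of $1/N$, preserving their sum. The result is the empirical measure of a list $u_{c,1},\dots,u_{c,N}$, and the rounding changes $\Phi(z,\nu_c)$ by at most $M(d+2)/N$.

Let $b_{j,l}$ be the map of Lemma~\ref{lem:grid} that assigns the actions $u_{c,l}$ to the cubes of grid $j$. Divide the circle $\R/\Z$ into $N^2$ equal arcs, one for each pair $(j,l)$. For $\xi$ in that arc put $b(\xi,z)=b_{j,l}(z)$, except on the last fraction $1/N$ of the arc, where we interpolate linearly to the next map. Then $b$ takes values in $\U$, and is $N^3D$-Lipschitz in $\xi$ and $(4ND/\lambda)$-Lipschitz in $z$. The mean $\bar\Phi(z)=\int_0^1\Phi(z,b(\xi,z))\,d\xi$ satisfies
\[
|\bar\Phi(z)-w(z)|\le\frac e4+\frac{M(d+2)}N+\frac{2Md}N+\frac{2M}N\le e .
\]
The last two terms of the sum account for the grids in which $z$ is not deep and for the interpolation.

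Both $\Phi(z,b(\xi,z))$ and $\bar\Phi(z)$ are Lipschitz in $z$ with constant $L=M(1+4ND/\lambda)$. Put $P=e/(6LM)$, and define
\[
\mu_1(z)=b(t/P,z),\qquad G(\xi,z)=\int_0^\xi\big[\Phi(z,b(\xi',z))-\bar\Phi(z)\big]d\xi',\qquad \Gamma(z)=P\,G(t/P,z).
\]
The function $G$ is $1$-periodic in $\xi$, bounded by $2M$, and $2L$-Lipschitz in $z$. Thus $|\Gamma|\le2MP\le a/K$, and both $\mu_1$ and $\Gamma$ are $K^C$-Lipschitz.

Along an execution, $\frac d{dt}\Gamma(z(t))$ differs from $\Phi(z,\mu_1(z))-\bar\Phi(z)$ by at most $4PLM$ almost everywhere. In mode $1$, the vector $(\dot z,r(z,u))$ differs from $\Phi(z,\mu_1(z))$ by at most $2M\eta\le e$. Finally, $|\bar\Phi(z)-\bar\Phi(y)|\le2PLM$. Hence $|(\dot y,\dot y_r)-w(y)|\le e+6PLM+e=a/K$.
\end{proof}

\subsection*{Construction of the escape expert}

\begin{definition}[Escape expert]\label{def:escape}
A Lipschitz map $\mu_2:\R^d\to\U$ is an \emph{escape expert} if the following holds for every $\tau\in\Delta\Z$. Each absolutely continuous path $z(t)=(t,x(t))$ on $[\tau,\tau+\delta]$ with
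\[
z(\tau)\in\Omega,\qquad |\dot z|\le2M,\qquad \int_\tau^{\tau+\delta}|\dot z-F(z,\mu_2(z))|\,dt\le\frac a{4K}
\]
passes through a point at which $A_0\ge-5a$.
\end{definition}

We give two constructions. The first tries all actions of a net, each for much longer than all its predecessors together. Let $u_1,\dots,u_N$ be a $\beta$-net of $\U$, and put $q_i=\delta\beta^{N-i}$ for $0\le i\le N$. Let $\mu_2(t)$ be the $\Delta$-periodic signal that equals $u_i$ on $[2q_{i-1},q_i]$ for $1\le i\le N$ and interpolates linearly in between. It depends only on $\U$ and $M$.

\begin{lemma}[Universal sweep]\label{lem:universal}
With $\sigma=q_1$, this signal is an escape expert.
\end{lemma}

\begin{proof}
Consider a path as in Definition~\ref{def:escape}, and write $z=z(\tau)$. Take $u$ from \eqref{eq:step} and $i$ with $|u_i-u|\le\beta$. Put $q=q_i\in[\sigma,\delta]$, $F_*=F(z,u)$ and $z'=z(\tau+q)=z+q\bar v$. The signal equals $u_i$ during all but the first fraction $2\beta$ of $[\tau,\tau+q]$. Therefore
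\[
|\bar v-F_*|\le6M\beta+M(2Mq+\beta)+\frac a{4Kq}\le9M\beta .
\]
The lower Hessian bound gives the two inequalities
\begin{align*}
\nabla W(z')\cdot\bar v&\ge\frac{W(z')-W(z)}q-\frac{2M^2q}\beta,\\
\frac{W(z+qF_*)-W(z)}q&\ge\frac{W(z+\sigma F_*)-W(z)}\sigma-\frac{M^2q}\beta .
\end{align*}
Replacing $\bar v$ by $F_*$ in the inner product, and $W(z')$ by $W(z+qF_*)$ in the quotient, costs at most $9M^2\beta$ each. Since $q\le\beta^2$, inequality \eqref{eq:step} yields
\[
p(z')\cdot\Phi(z,u)\ge-2a-21M^2\beta .
\]
Replacing $\Phi(z,u)$ by $\Phi(z',u)$ costs at most $4M^3q\le M^2\beta$. Hence $A_0(z')\ge-2a-22M^2\beta\ge-3a$.
\end{proof}

The scale $\sigma=q_1$ is extremely small. The second construction works with
\begin{equation}\label{eq:sigma}
\sigma=D^{-41},\qquad K=D^{50}.
\end{equation}
Call a list $u_1,\dots,u_D$ \emph{spanning at $c$} if every $F(c,u)$ equals $\sum_i\gamma_iF(c,u_i)$ for some coefficients with $|\gamma_i|\le1$. This is a barycentric spanner \cite{awerbuch}. To obtain one, choose from the compact set $F(c,\U)$ a basis of its linear span with the largest absolute determinant. Cramer's rule bounds the coefficients, and repetitions bring the length up to $D$.

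\begin{lemma}[Random displacement]\label{lem:kick}
Assume \eqref{eq:sigma}. Let $u_1,\dots,u_D$ be spanning at $c$, put $F_i=F(c,u_i)$, and let $|z-c|\le\beta/2$. Let $s_1,\dots,s_D$ be independent and uniform on $[0,s]$, where $s=D^8\sigma$. Then $z'=z+\sum_is_iF_i$ satisfies $A_0(z')\ge-4a$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
The function $\varphi=W+|\cdot-c|^2/(2\beta)$ is convex. It is $2M$-Lipschitz on the ball of radius $\beta$ about $c$, which contains all points used below. Put
\[
H(\xi)=\varphi(z'+\xi)-\varphi(z')-\nabla\varphi(z')\cdot\xi,\qquad S_i=H(bF_i)+H(-bF_i),\qquad b=D\sigma .
\]
The function $H$ is convex and nonnegative, and $H(0)=0$. The spanning property therefore gives, for every $u$,
\begin{equation}\label{eq:span}
H(\sigma F(c,u))\le\frac1D\sum_iH(\gamma_ibF_i)\le\frac1D\sum_iS_i .
\end{equation}

Fix all durations except $s_i$, and let $\phi(q)$ be the value of $\varphi(z')$ when $s_i=q$. Then $\phi$ is $2M^2$-Lipschitz on $[-b,s+b]$, and $S_i=\phi(s_i+b)+\phi(s_i-b)-2\phi(s_i)$. The integral of this second difference telescopes:
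\[
\int_0^sS_i\,ds_i=\int_0^b\big[\phi(s+q)-\phi(s+q-b)\big]dq-\int_0^b\big[\phi(q)-\phi(q-b)\big]dq\le4M^2b^2 .
\]
Thus $\mathbb E S_i\le4M^2b^2/s\le4D^{-4}\sigma\le a\sigma/2$. By Markov's inequality, the right side of \eqref{eq:span} is at most $a\sigma$ with probability at least $1/2$.

On this event, take $u$ from \eqref{eq:step} at $z'$. We have $W(z'+\xi)-W(z')\le\nabla W(z')\cdot\xi+H(\xi)$ and $|F(z',u)-F(c,u)|\le M\beta$. It follows that
\[
-2a\sigma\le\sigma\,p(z')\cdot\Phi(z',u)+H(\sigma F(c,u))+2M^2\beta\sigma\le\sigma A_0(z')+2a\sigma . \qedhere
\]
\end{proof}

We now fix the random durations once, for all states simultaneously. The argument is a union bound of the kind used by Adleman \cite{adleman}.

\begin{lemma}[Polynomial sweep]\label{lem:poly}
Under \eqref{eq:sigma} there is a $D^C$-Lipschitz escape expert. If $f$ is affine in $u$ and $D\ge m+1$, it can be chosen as a periodic function of $t$ alone.
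\end{lemma}

\begin{proof}
Use $N=d+1$ grids of side $\lambda=D^{-26}$. For each cube, choose a list $u_{c,1},\dots,u_{c,D}$ that is spanning at its center $c$. Let $b_{j,i}$ be the map of Lemma~\ref{lem:grid} that assigns the actions $u_{c,i}$ to the cubes of grid $j$.

\emph{Durations.} Note that $a/K\ge D^{-53}$. In each cube meeting $\Omega$, choose an $a/(4K)$-net with at most $D^{55d}$ points. Each grid has at most $D^{29d}$ such cubes. The number of pairs consisting of a cube and one of its net points $\tilde z$ is therefore at most $D^{85D}$, which is less than $2^{D^2}$ because $D\ge1000$.

Draw independent durations $s_{l,i}$, uniform on $[0,D^8\sigma]$, for $1\le l\le D^2$ and $1\le i\le D$. For each pair consider the points
\[
\tilde z_l=\tilde z+\sum_{l'\le l}\sum_i s_{l',i}F(c,u_{c,i}).
\]
They all lie within $\beta/2$ of $c$. Applying Lemma~\ref{lem:kick} conditionally in each round $l$, the probability that $A_0(\tilde z_l)<-4a$ for all $l$ is at most $2^{-D^2}$. We can thus fix durations such that every pair has a round $l$ with $A_0(\tilde z_l)\ge-4a$.

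\emph{The expert.} Define a $\Delta$-periodic schedule $\iota(t)$ of index pairs $(j,i)$. Starting at time $0$, it runs through the phases $j=0,\dots,d$. Each phase runs through the rounds $l=1,\dots,D^2$. In round $l$ of phase $j$, the schedule takes the value $(j,i)$ for time $s_{l,i}$, successively for $i=1,\dots,D$. The last value is kept until the period ends. A phase lasts at most $D^{11}\sigma=D^{-30}$, so the whole sweep lasts at most $2D^{-29}\le\delta$. There are at most $D^5$ jumps per period. With $\omega=D^{-60}$, put
\[
\mu_2(z)=\frac1\omega\int_0^\omega b_{\iota(t-q)}(z)\,dq .
\]
This map takes values in $\U$ and is $D^C$-Lipschitz. It equals $b_{\iota(t)}(z)$ outside a set of times of measure at most $D^5\omega$ per period.

\emph{Escape.} Consider a path as in Definition~\ref{def:escape}. The point $z(\tau)$ is deep in some grid $j$; let $c$ be the center of its cube. During the sweep the path moves by at most $4D^{-28}\le\lambda/(4N)$. It therefore stays in the part of this cube where $b_{j,i}=u_{c,i}$ for all $i$.

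Choose a net point $\tilde z$ of the cube within $a/(4K)$ of the position at the start of phase $j$. At the end of round $l$ of that phase, the distance from the path to $\tilde z_l$ is at most
\[
\frac a{4K}+\frac a{4K}+2MD^5\omega+D^{-30}MD\lambda\le\frac aK .
\]
The four terms come from the net, the tolerance in Definition~\ref{def:escape}, the smoothing of the schedule, and the replacement of $F(z,\cdot)$ by $F(c,\cdot)$. Since $A_0$ is $K$-Lipschitz, $A_0\ge-5a$ at the end of some round.

If $f$ is affine in $u$, apply the determinant argument to the vectors $(1,u)\in\R^{m+1}$. This gives one list that is spanning at every $c$. We may then take each $b_{j,i}$ to be constant, and $\mu_2$ depends only on $t$.
\end{proof}

\subsection*{Construction of the gate}

\begin{theorem}[Two modes realize every certificate]\label{thm:cert}
Let $V$ be a certificate and $\varepsilon,R>0$. Let $M\ge2$ bound $T$, $1/\varepsilon$, $\sup|\Phi|$ and the Lipschitz constants of $\Phi$ and $V$, and let $D\ge\max\{M,n+1,R,\diam\U\}$. There are a two-mode policy and $\eta\in(0,1]$ with the following properties.
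\begin{enumerate}
\item \textbf{Performance}: every $\eta$-execution with $t_0\in[0,T]$ and $|x_0|\le R$ satisfies
\[
V(z(t))+\int_{t_0}^t r\ge V(z_0)-\varepsilon\qquad\text{for all }t\in[t_0,T].
\]
\item \textbf{Switching}: exact executions exist from all these initial points. After modification on a null set, the mode of each $\eta$-execution switches at most $M^C$ times.
\item \textbf{Regularity}: $\mu_1$, $\mu_2$ and $g$ are $D^C$-Lipschitz, and $\eta\ge D^{-C}$.
\end{enumerate}
If $f$ is affine in $u$ and $D\ge m+1$, then $\mu_2$ can also be a periodic function of $t$ alone. For general $f$, properties 1 and 2 can be achieved with $\mu_2$ a periodic function of $t$ determined by $\U$ and $M$.
\end{theorem}

\begin{proof}
Take $\sigma$ and $\mu_2$ from Lemma~\ref{lem:poly}, or from Lemma~\ref{lem:universal} for the last assertion. Take $\mu_1$ and $\Gamma$ from Lemma~\ref{lem:greedy}. Let $K_1\le K^C$ be a Lipschitz constant of $z\mapsto A(z-\Gamma_z(z))$, and put $\delta'=\min\{\delta,a/(4MK_1+2)\}$.

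Let $\theta$ be the continuous $\Delta$-periodic function that equals $8a+\kappa t$ on $[0,\Delta-\delta']$ and returns linearly to $8a$ on $[\Delta-\delta',\Delta]$. We call the translates of these intervals by $\Delta\Z$ \emph{working intervals} and \emph{reset intervals}, respectively. Since $\kappa\Delta=a$, we have $8a\le\theta\le9a$. Define
\[
g(z)=A(z-\Gamma_z(z))+\theta(t),\qquad \eta=\min\Big\{\delta,\ \frac a{20MK},\ \frac a{2ML_g+2}\Big\},
\]
where $L_g=K_1+\kappa+a/\delta'$ is a Lipschitz constant of $g$. Both $L_g$ and $1/\eta$ are at most $K^C$. Under \eqref{eq:sigma}, this proves property 3.

Fix an $\eta$-execution, define $y,y_r$ by \eqref{eq:corrected}, and write $\gamma(t)=g(z(t))=A(y(t))+\theta(t)$. These functions are Lipschitz.

\emph{Step 1: mode 1 persists.} Lemmas~\ref{lem:slow} and~\ref{lem:greedy} show that, at almost every time in mode $1$,
\[
\frac d{dt}A(y)=\lim_{s\downarrow0}\frac{A(y+s\dot y)-A(y)}s\ge-2M^9-K|\dot y-v(y)|\ge-2M^9-1 .
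\]
Let $I$ be the intersection of a working interval with $[t_0,T]$. Then $\dot\gamma\ge\kappa-2M^9-1\ge1$ at almost every time of $I$ spent in mode $1$.

Under continuous gating, it follows that once $\gamma$ is positive, it remains positive on $I$. On $\{\gamma=0\}$ we have $\dot\gamma=0$ almost everywhere, so the mode is $2$ almost everywhere on that part of $I$. Under sampled gating, suppose that mode $1$ is chosen at $s_j\in I$. Then $\gamma(s_j)\ge-\zeta$. If $s_{j+1}\in I$, then $\gamma(s_{j+1})\ge2\zeta$, and mode $1$ is chosen again.

Under sampled gating, discard the part of $I$ before its first sampling time, which has length at most $\eta$. In both cases, what remains consists, up to a null set, of an interval in mode $2$ followed by an interval in mode $1$ on which $\gamma\ge-\eta$. Either may be empty. We call the latter the \emph{greedy interval}.

On a reset interval, $\dot\theta\le-a/(2\delta')\le-2MK_1-1$, so $\dot\gamma\le-1$ in either mode. Apart from an initial part as above, the mode there is first $1$ and then $2$. Thus there are at most six switches per cycle. At most $2M^{14}$ cycles meet $[0,T]$, which gives the bound in property 2.

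To construct an exact execution, on each working interval follow $\mu_2$ until $g\ge0$ and then follow $\mu_1$. On each reset interval follow $\mu_1$ until $g\le0$ and then follow $\mu_2$. The derivative estimates above use only the differential equation of the active expert, and they show that this path obeys continuous gating.

\emph{Step 2: mode 2 ends quickly.} Consider a working interval starting at $\tau\ge t_0$. Suppose that its interval in mode $2$ extends beyond $\tau+\delta+\eta$. Then
\[
\int_\tau^{\tau+\delta}|\dot z-F(z,\mu_2(z))|\,dt\le3M\eta+2M\eta\delta\le\frac a{4K}.
\]
By the escape property, $A_0(z(t_*))\ge-5a$ for some $t_*\in[\tau,\tau+\delta]$. Since $A\ge A_0-a$ and $K|\Gamma|\le a$, we obtain $\gamma(t_*)\ge-7a+8a=a$. Hence $\gamma\ge a-2ML_g\eta\ge2\eta$ on $[t_*,t_*+\eta]$. Either gating rule selects mode $1$ during this interval, a contradiction.

Consequently, in each cycle that starts at or after $t_0$, the time outside the greedy interval is at most $\delta+\eta+\delta'\le3\delta$.

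\emph{Step 3: the loss is small.} On a greedy interval, $A(y)=\gamma-\theta\ge-10a$. By Lemma~\ref{lem:greedy},
\[
\frac d{dt}\big[W(y)+y_r\big]=p(y)\cdot(\dot y,\dot y_r)\ge p(y)\cdot w(y)-a\ge A(y)-a\ge-11a .
\]
Put $E(t)=W(z(t))+\int_{t_0}^tr$. It differs from $W(y)+y_r$ by at most $2Ma/K\le\delta$, and $|\dot E|\le3M^2$ almost everywhere. We use the displayed estimate on the greedy intervals, and the bound on $|\dot E|$ on the initial incomplete cycle and at all remaining times. This gives
\[
E(t_0)-E(t)\le11aT+3M^2\Delta+2M^{14}(9M^2\delta+2\delta)\le12M^{-2}.
\]
Replacing $W$ by $V$ costs at most $2a$. Since $12M^{-2}+2a\le1/M\le\varepsilon$, property 1 follows.
\end{proof}

\subsection*{Safety under hard constraints}

We pass to constrained OCPs by a reward penalty, as MUPO does. Because Theorem~\ref{thm:cert} holds for every execution, a finite penalty rules out all violations.

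\begin{theorem}[Universality of two-mode policies]\label{thm:main}
Let $\mathcal K\subset[0,T]\times\R^n$ be compact, and let $\underline V:\mathcal K\to\R$ be continuous with $\underline V<V^*$.
\begin{enumerate}
\item \textbf{Uniform margin}: there is $\rho\in(0,1)$ such that every $z_0\in\mathcal K$ has a control with
\begin{equation}\label{eq:margin}
\min_t\dist(z(t),\R^d\setminus\Xs)\ge2\rho,\qquad \dist(x(T),\R^n\setminus\Xg)\ge2\rho,\qquad J\ge\underline V(z_0)+\rho .
\end{equation}
\item \textbf{Safety and return}: there are a two-mode policy and $\eta\in(0,1]$ such that every $\eta$-execution from every $z_0\in\mathcal K$ is feasible and has $J\ge\underline V(z_0)$.
\item \textbf{Bounds}: the conclusions of Theorem~\ref{thm:cert} on switching, regularity and the form of $\mu_2$ apply, with $R$ a bound for $|x|$ on $\mathcal K$. For any $\rho$ as in part 1, $M$ can be taken to be a fixed polynomial in $1/\rho$, $T$, $e^{L_fT}$ and the suprema and Lipschitz constants of $|f|,|r|,|\psi|$ and $f,r,\psi$, respectively.
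\end{enumerate}
\end{theorem}

\begin{proof}
For each $z_0\in\mathcal K$, choose a control with a feasible path and $J>\underline V(z_0)$, and extend it to $[0,T]$. The path and the return depend continuously on the initial time and state. The same control therefore satisfies \eqref{eq:margin}, for some positive $\rho$, on a neighborhood of $z_0$ in $\mathcal K$. A finite subcover gives part 1.

Let $B=\max\{1,\ \sup|F|,\ T\sup|r|+\sup|\psi|\}$ and $\Lambda=8B^2/\rho^2$. For a path define
\[
\Pi=\int_{t_0}^T\big(2\rho-\dist(z(t),\R^d\setminus\Xs)\big)_+dt+\big(2\rho-\dist(x(T),\R^n\setminus\Xg)\big)_+ .
\]
Let $V$ be the value function of the unconstrained problem with return $J-\Lambda\Pi$. Its running and terminal rewards $\tilde r,\tilde\psi$ are bounded and Lipschitz. By Gr\"onwall's inequality, $V$ is Lipschitz in $x$ with constant $L_V=(\operatorname{Lip}\tilde\psi+T\operatorname{Lip}\tilde r)e^{L_fT}$. By dynamic programming, it is Lipschitz in $t$ with constant $BL_V+\sup|\tilde r|$, and it is a certificate for $\tilde r$. Apply Theorem~\ref{thm:cert} with $\varepsilon=\rho$. These estimates give part 3.

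The controls in \eqref{eq:margin} have $\Pi=0$, so $V\ge\max\{\underline V+\rho,-B\}$ on $\mathcal K$. Since $V(T,\cdot)=\tilde\psi$, every $\eta$-execution from $\mathcal K$ satisfies
\[
J-\Lambda\Pi\ge V(z_0)-\rho\ge\max\{\underline V(z_0),-B-1\}.
\]
Hence $J\ge\underline V(z_0)$ and $\Lambda\Pi\le2B+1\le3B$.

If the execution misses the goal, then $\Pi\ge2\rho$. Suppose instead that it leaves $\Xs$. It starts at distance at least $2\rho$ from the complement and has speed at most $2B$. It therefore spends time at least $\rho/(2B)$ within distance $\rho$ of the complement, and $\Pi\ge\rho^2/(2B)$. In both cases $\Lambda\Pi\ge4B$, a contradiction.
\end{proof}

\begin{corollary}[Universality of two-component networks]\label{cor:net}
Let $\Xin\subset\R^n$ be compact, with a feasible path from $(0,x)$ for every $x\in\Xin$. Let $d_{\mathrm{init}}$ be a probability distribution on $\Xin$, and let $\varepsilon>0$. For every sufficiently small sampling period, there are GeLU networks for two experts and a gate with the following property. The sample-and-hold policy, with actions projected onto $\U$, is feasible from every point of $\Xin$ and has expected return at least $\mathbb E_{x\sim d_{\mathrm{init}}}V^*(0,x)-\varepsilon$. This remains true under sufficiently small disturbances and measurement errors.
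\end{corollary}

\begin{proof}
The continuity argument above shows that $V^*(0,\cdot)$ is lower semicontinuous. It is bounded on $\Xin$, so it is an increasing limit of continuous functions there. By monotone convergence, some continuous $\underline V<V^*(0,\cdot)$ has $\mathbb E\underline V\ge\mathbb EV^*(0,\cdot)-\varepsilon$. Apply Theorem~\ref{thm:main} on $\{0\}\times\Xin$, and let $L\ge1$ be a Lipschitz constant of $\mu_1,\mu_2,g$.

Fix a sampling period $q\le\eta/(4LB)$. Networks with a continuous nonpolynomial activation are uniformly dense in the continuous functions on compact sets \cite{leshno}. We can thus approximate $\mu_1,\mu_2,g$ within $q/6$ on a compact set containing all possible measured states. Projection onto $\U$ does not increase this error. Suppose that disturbances are at most $\eta$ and measurement errors are at most $q/(6L)$. Then the gate is read with error at most $\zeta=q/3$, and the held action is within $q/3+2LBq\le\eta$ of $\mu_i(z(t))$. Every resulting path is an $\eta$-execution.
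\end{proof}

\subsection*{Lower bounds for restricted policies}

We use Lebesgue's covering theorem \cite{hurewicz}: if finitely many relatively open sets cover $[0,1]^n$ and none meets two opposite faces, then some point belongs to at least $n+1$ of them. In the next theorem the experts are executed without error, and the rule for selecting among them is arbitrary.

\begin{theorem}[Limits of universality]\label{thm:lower}
In each of the following cases there is a problem with a compact set $\Xin$ of initial states, all admitting feasible paths, for which the stated conclusion holds.
\begin{enumerate}
\item \textbf{No clock}: for any $n$, with $f$ time-independent and $m=1$, every policy with time-independent experts that is feasible from all of $\Xin$ has $k\ge n+1$.
\item \textbf{Few readings of the gate}: for any $n$, every policy that selects its expert only at $q$ fixed times, including time $0$, and is feasible from all of $\Xin$ has $k^q\ge n+1$.
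\item \textbf{Bounded Lipschitz constant}: for $n=2$, every policy whose $k$ experts are $L$-Lipschitz in $x$, with $L\ge1$, loses at least $2^{-14}k^{-4}L^{-1}$ relative to $V^*$ from some point of $\Xin$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all three examples $\Xs=\R^d$ and $r=0$. In the first two, $\psi=0$.

1) Choose finitely many Lipschitz functions $\chi_j:\R^n\to[0,1]$ whose supports have diameter less than $1$, with $\max_j\chi_j=1$ on $[0,3]^n$. Choose tent functions $b_j$ of height $1$ on $\U=[0,1]$, with disjoint supports. Put
\[
f(x,u)=e_1\sum_jb_j(u)\chi_j(x),\qquad T=2,\qquad \Xin=[0,1]^n,\qquad \Xg=\{x_1>3/2\}.
\]
From each initial state, a measurable control maintains velocity $e_1$ and reaches the goal. Given the experts, consider the relatively open sets
\[
O_{i,j}=\{x\in\Xin:b_j(\mu_i(x))\chi_j(x)>0\}.
\]
A point outside all of them is an equilibrium of every expert and never reaches the goal. For a feasible policy they therefore cover $\Xin$. They have diameter less than $1$, and for fixed $i$ they are disjoint. Lebesgue's theorem gives $k\ge n+1$.

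2) Let $\dot x=u$, $\U=[-1/4,1/4]^n$, $T=1$ and $\Xin=[0,1]^n$. Let $\Xg$ be the union of the disjoint cubes $S_c=\{|x-c|_\infty<1/20\}$ for $c\in\frac15\Z^n$. Every initial state can reach one of them. Each of the $k^q$ sequences of selections defines a continuous endpoint map on $\Xin$. For a feasible policy, the preimages of the cubes $S_c$ under these maps cover $\Xin$. Finitely many are nonempty, each has diameter at most $3/5$ in the maximum norm, and those belonging to one map are disjoint. Hence $k^q\ge n+1$.

3) Let $\dot x=u$, where both $\U$ and $\Xin$ are the closed unit disc. Take $T=1$, $\Xg=\R^2$ and $\psi(x)=\min\{|x|,3\}$. Then $V^*(0,x)=|x|+1$ on $\Xin$. Put $\gamma=1/(2k)$, $\rho=\gamma/(8L)$ and $s=\gamma\rho/8$.

A disc of radius $\gamma$ covers an arc of the unit circle of length at most $\pi\gamma$. At each time, the discs of this radius about the points $\mu_i(t,0)$ thus cover at most a quarter of the circle. By Fubini's theorem, some unit vector $e$ satisfies $\min_i|e-\mu_i(t,0)|\ge\gamma$ for at least half of the times in $[0,s]$.

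Start at $\rho e$. On $[0,s]$ we have $|x|\le2\rho$, so $|\mu_i(t,x)-\mu_i(t,0)|\le\gamma/4$. Also $|x/|x|-e|\le2s/\rho=\gamma/4$. At the times just selected, the applied action therefore satisfies $|u-x/|x||\ge\gamma/2$, and
\[
\frac d{dt}|x|=u\cdot\frac x{|x|}\le1-\frac12\Big|u-\frac x{|x|}\Big|^2\le1-\frac{\gamma^2}8 .
\]
At all other times this derivative is at most $1$. The loss is at least $s\gamma^2/16=2^{-14}k^{-4}L^{-1}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{zou} W.~Zou, Y.~Lyu, J.~Li, Y.~Yang, S.~E.~Li, J.~Duan, X.~Zhan, J.~Liu, Y.~Zhang, and K.~Li, ``Policy bifurcation in safe reinforcement learning,'' arXiv:2403.12847, 2024.
\bibitem{farber} M.~Farber and S.~Yuzvinsky, ``Topological robotics: subspace arrangements and collision free motion planning,'' \emph{Amer. Math. Soc. Transl. Ser. 2}, vol.~212, pp.~145--156, 2004.
\bibitem{clss} F.~H.~Clarke, Yu.~S.~Ledyaev, E.~D.~Sontag, and A.~I.~Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Automat. Control}, vol.~42, pp.~1394--1407, 1997.
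\bibitem{ishii} H.~Ishii and S.~Koike, ``On $\varepsilon$-optimal controls for state constraint problems,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~17, pp.~473--502, 2000.
\bibitem{crs} F.~H.~Clarke, L.~Rifford, and R.~J.~Stern, ``Feedback in state constrained optimal control,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~97--133, 2002.
\bibitem{ancona} F.~Ancona and A.~Bressan, ``Nearly time optimal stabilizing patchy feedbacks,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol.~24, pp.~279--310, 2007.
\bibitem{bressan} A.~Bressan and F.~S.~Priuli, ``Nearly optimal patchy feedbacks,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~21, pp.~687--701, 2008.
\bibitem{kunisch} K.~Kunisch and D.~V\'asquez-Varas, ``Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions,'' arXiv:2312.11981, 2023.
\bibitem{coron} J.-M.~Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol.~5, pp.~295--312, 1992.
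\bibitem{prieur} C.~Prieur and E.~Tr\'elat, ``Quasi-optimal robust stabilization of control systems,'' arXiv:math/0607457, 2006.
\bibitem{montgomery} R.~Montgomery and R.~G.~Sanfelice, work on hybrid stabilization on compact manifolds by a Morse gradient flow and a ``breeze'' vector field (cited from memory).
\bibitem{jin} C.~Jin, R.~Ge, P.~Netrapalli, S.~M.~Kakade, and M.~I.~Jordan, ``How to escape saddle points efficiently,'' in \emph{Proc. ICML}, 2017.
\bibitem{sontag} E.~D.~Sontag, ``Clocks and insensitivity to small measurement errors,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~4, pp.~537--557, 1999.
\bibitem{bardi} M.~Bardi and I.~Capuzzo-Dolcetta, \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, 1997.
\bibitem{awerbuch} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. System Sci.}, vol.~74, pp.~97--114, 2008.
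\bibitem{adleman} L.~Adleman, ``Two theorems on random polynomial time,'' in \emph{Proc. FOCS}, pp.~75--83, 1978.
\bibitem{leshno} M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken, ``Multilayer feedforward networks with a nonpolynomial activation function can approximate any function,'' \emph{Neural Networks}, vol.~6, pp.~861--867, 1993.
\bibitem{hurewicz} W.~Hurewicz and H.~Wallman, \emph{Dimension Theory}. Princeton University Press, 1941.
\end{thebibliography}

\end{document}
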